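# Over-parameterized Matrix Sensing via Alternating Preconditioned Gradient Descent: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of *Efficient Over-parameterized Matrix Sensing via Alternating Preconditioned Gradient Descent* (the source paper). It asserts that randomly initialized alternating preconditioned gradient descent (APGD) contracts at a dimension-free rate from its first iteration. **That theorem is false, so it cannot be proved at full strength.** We give a counterexample with fully observed data, and then a short proof of a corrected theorem with the same initialization, restricted isometry constant and step sizes. APGD converges to the target almost surely. After a finite burn-in, it attains the rate derived in the source paper as long as the damping is at most the squared error divided by a multiple of the squared factor norms. We do not bound the burn-in or these norms quantitatively.

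## 1 Introduction

Low-rank matrix sensing asks for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r_\star\ge1$, given linear measurements $y=\mathcal A(X_\star)$. When $r_\star$ is unknown, one picks $r\ge r_\star$ and minimizes

$$f(L,R)=\tfrac12\|\mathcal A(LR^\top)-y\|_2^2,\qquad L\in\mathbb R^{n_1\times r},\ R\in\mathbb R^{n_2\times r}.\tag{1}$$

The source paper proposes APGD for (1) and claims that $O(\log(r/\epsilon))$ iterations from a random start give accuracy $\epsilon$. Any analysis must deal with three obstacles.

- **Initialization.** Random factors are almost orthogonal to the target in high dimension, so early progress can be very slow.
- **Alternation.** Either partial gradient can vanish at non-optimal points arbitrarily close to the target.
- **Imbalance.** The loss bounds $LR^\top$ but not $L$ and $R$, and the effect of damping depends on their size.

This raises the question: **how much of the claimed guarantee is true, and how simply can it be proved?**

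### 1.1 Our contribution

We study the following method from the source paper.

---

**Algorithm 1** APGD with step size $\eta$ and damping $\alpha>0$

For $t=0,1,2,\dots$:

1. $L_{t+1}=L_t-\eta\,\nabla_Lf(L_t,R_t)\,(R_t^\top R_t+\alpha I)^{-1}$
2. $R_{t+1}=R_t-\eta\,\nabla_Rf(L_{t+1},R_t)\,(L_{t+1}^\top L_{t+1}+\alpha I)^{-1}$

---

**Theorem 1.** *(Informal) Randomly initialized APGD has no dimension-free iteration bound. It nevertheless converges to $X_\star$ almost surely. Near $X_\star$, and with small enough damping, its rate is linear and independent of the dimensions and the condition number.*

The contributions are as follows.

- First, we disprove the original theorem (Proposition 1).
- Second, we prove global convergence without assuming bounded iterates and without a balancing penalty.
- Third, we obtain the local rate from one matrix identity, applied between the two half steps. The argument needs no principal angles, truncated factors or induction over the rank.

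## 2 Related work

**Preconditioning.** Zhang, Fattahi & Zhang (2021; 2023) proved gradient dominance in the damped norm by searching over truncation ranks for a well-aligned subspace. The source paper follows this route, also drawing on Cheng & Zhao (2024). Díaz et al. (2025) analyze a Levenberg–Marquardt method through regularized projections, which we also use. Liu et al. (2025) study undamped APGD locally and leave its global convergence open. The descent inequality in our Lemma 1 is Lemma 2 of the source paper, and we reprove it.

**Landscape.** Our Lemma 3 is a special case of the sharp theorem of McRae & Zhang (2026). We prove it to stay self-contained. The reduction to best rank-$r$ approximation is due to Ha et al. (2020), and T. Zhang (2024, revised version) gives a related Eckart–Young proof of the sharp threshold.

**Initialization.** The bounds of Lee & Stöger (2023) and Xu et al. (2023) for related methods contain a dimension-dependent term, consistent with our counterexample. Our global argument follows two standard schemes. One is Łojasiewicz's finite-length argument (Absil et al., 2005). The other is saddle avoidance (Lee et al., 2016), with non-invertible maps handled as in Muşat & Boumal (2025). The additional step is the proof that the factors stay bounded. It resembles the rebalancing of Levin et al. (2021), but here the refactorization occurs only in the analysis.

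## 3 Main results

### 3.1 Preliminaries

**Assumption 1.** *(Initialization) $L_0=\frac{c_1}{3\sqrt{n_1+r}}\widetilde L_0$ and $R_0=\frac{c_1}{3\sqrt{n_2+r}}\widetilde R_0$, where $c_1>0$ and the entries of $\widetilde L_0,\widetilde R_0$ are independent $N(0,\sigma_1(X_\star))$ variables.*

The source paper also imposes a lower bound on $c_1$. Our theorem does not need it, and our counterexample allows any fixed $c_1$.

**Assumption 2.** *(Restricted isometry, RIP) For some $0\le\delta\le\sqrt2-1$, every $M$ of rank at most $2r$ satisfies*
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|_2^2\le(1+\delta)\|M\|_F^2 .$$

**Notations.** The spectral norm is $\|\cdot\|$, and $\sigma=\sigma_{r_\star}(X_\star)$. At a point $z=(L,R)$, put
$$X=LR^\top,\quad E=X-X_\star,\quad G=\mathcal A^*\mathcal A(E),\quad P_L=L^\top L+\alpha I,\quad \Pi_L=LP_L^{-1}L^\top,$$
and define $P_R,\Pi_R$ likewise. Then $\nabla f=(GR,\,G^\top L)$ and $0\preceq\Pi_L,\Pi_R\preceq I$. The preconditioned gradient norms are
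$$a=\|GRP_R^{-1/2}\|_F=\|G\Pi_R^{1/2}\|_F,\qquad b=\|G^\top LP_L^{-1/2}\|_F=\|\Pi_L^{1/2}G\|_F.$$
Subscripts $t$ and $t+\frac12$ denote values at $z_t=(L_t,R_t)$ and $z_{t+1/2}=(L_{t+1},R_t)$. Throughout, $0<\eta<2/(1+\delta)$ and
$$\gamma=\eta\Big(1-\frac\eta2(1+\delta)\Big),\qquad \eta_c=\frac{1-\delta}{4}\,\gamma\le\frac18,\qquad \chi=\sqrt{\frac{1+\delta}{1-\delta}}<1.6.$$

This $\eta_c$ is the rate derived in equations (7) and (84) of the source paper. Its theorem statement places a bracket differently. The counterexample refutes both versions.

### 3.2 Main theorem

Theorem 2 of the source paper asserts that, for $\alpha=O(\epsilon^2)$ with $\epsilon$ the final error, the following hold **with $t_0=0$**:

$$f_{t+1}\le(1-\eta_c)^2f_t\quad(t_0\le t<T),\qquad \|E_T\|_F\le(1-\eta_c)^{T-t_0}\chi\,\|E_{t_0}\|_F.\tag{2}$$

By RIP, the first inequality implies the second.

**Proposition 1.** *(Counterexample) Fix $r\ge2$, $c_1>0$, $\eta\in(0,2)$ and $T\ge1$. Let $n_1=n_2=n$ and $X_\star=e_1e_1^\top$, and let $\mathcal A$ be vectorization, so that $\delta=0$. For each fixed $\alpha>0$, with probability tending to one as $n\to\infty$,*
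$$\|E_0\|_F\le1+rc_1^2\qquad\text{and}\qquad\|E_T\|_F\ge\tfrac12 .$$
*If $\eta<1$, this holds simultaneously for all $\alpha>0$.*

Choosing $T$ with $|1-\eta_c|^T(1+rc_1^2)<\frac12$ contradicts (2) with $t_0=0$. No other dimension-free rate, and no smaller damping, repairs the claim. The corrected statement is the following.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $0<\eta<2/(1+\delta)$ and $\alpha>0$. Put $K_T=\max_{t\le T}\max\{\|L_t\|_F,\|R_t\|_F\}$. With probability one:*

1. *The factors converge and $L_tR_t^\top\to X_\star$. In particular, $K=\sup_TK_T$ and $t_0=\min\{t:\|E_t\|_F\le\sigma/16\}$ are finite.*
2. *If $T\ge t_0$, $\|E_T\|_F\ge\epsilon>0$ and $\alpha\le\epsilon^2/(64K_T^2)$, then (2) holds.*
3. *If the damping is instead set to zero from time $t_0$ on, with pseudo-inverses in Algorithm 1, then (2) holds for every $T\ge t_0$.*

**Remark 3.1. Iteration complexity.** If $\epsilon<\sigma/10$ and $\alpha\le\epsilon^2/(64K^2)$, the error falls below $\epsilon$ within $t_0+1+\eta_c^{-1}\log\frac{\sigma}{10\epsilon}$ iterations.

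**Remark 3.2. Damping parameter.** Part 2 is deterministic. For a fixed starting point, horizon $T$ and accuracy $\epsilon$, its damping condition holds for all small $\alpha$. To see this, note that the iterates are rational functions of $\alpha$, and that $RP_R^{-1}$ and $LP_L^{-1}$ have norm at most $1/(2\sqrt\alpha)$. A rational function with this bound has no pole at $0$. By induction on $t$, $K_T$ therefore stays bounded as $\alpha\to0$.

**Remark 3.3. What is not proved.** Both $t_0$ and $K$ depend on the problem, the initial point, $\eta$ and $\alpha$, and we prove only that they are finite. In particular, for a constant damping chosen in advance, we do not show that some $T>t_0$ meets the conditions of part 2. Part 3 has no such condition, but it changes the damping once.

## 4 Proof sketch

This section states the lemmas. Complete proofs are in the appendices.

### 4.1 Where the original argument fails

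Equation (8) of the source paper uses $\|GW\|_F\ge\sigma_r(W)\|G\|_F$ for an $n_2\times r$ matrix $W$. This is false when $r<n_2$, because the rows of $G$ can be orthogonal to the columns of $W$.

Its Lemma 6 bounds $a$ and $b$ from below separately near $X_\star$, which is also impossible. In the setting of Proposition 1, take a unit vector $u\ne e_1$ close to $e_1$, and let
$$L=[\,su,\ 0\,],\qquad R=[\,s^{-1}u_1e_1,\ 0\,].$$
Then $E=-(I-uu^\top)X_\star$ is small and nonzero, but $b=0$. Moreover, $a\to0$ as $s\to\infty$ while $f$ stays fixed. A correct inequality must therefore use both gradients and involve the size of the factors.

### 4.2 Convergence analysis

The key observation is that the progress of a full iteration controls both gradients at its midpoint.

**Lemma 1.** *Let $g_t=(a_t^2+b_{t+1/2}^2)^{1/2}$. Then $f_{t+1}\le f_{t+1/2}\le f_t$, and*
$$\gamma g_t^2\le f_t-f_{t+1}\le\eta g_t^2,\qquad a_{t+1/2}^2+b_{t+1/2}^2\le g_t^2,\qquad \sqrt\alpha\,\|z_{t+1}-z_t\|_F\le\eta g_t .$$

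#### 4.2.1 Stage 1

Call a critical point of $f$ a *strict saddle* if its Hessian has a negative eigenvalue.

**Lemma 2.** *From every initial point, $z_t$ converges to a critical point of $f$.*

**Lemma 3.** *Every critical point with $X\ne X_\star$ is a strict saddle.*

**Lemma 4.** *The initial points from which $z_t$ converges to a strict saddle form a Lebesgue null set.*

#### 4.2.2 Stage 2

**Lemma 5.** *If $5\sqrt\alpha\,\max\{\|L\|_F,\|R\|_F\}\le\|E\|_F\le\sigma/10$, then $a^2+b^2\ge\frac23(1-\delta)f$.*

Lemmas 1 and 5 alone give the linear rate.

## 5 Conclusion

APGD does not contract at a dimension-free rate from a random start. Under the original assumptions it converges almost surely, and it attains the intended rate locally when the damping is small enough. A quantitative bound on the burn-in and the factor norms, uniform in small $\alpha$, is left open.

## A Proof of Proposition 1

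Here $G=E$, so
$$L_{t+1}=L_tM_t+\eta\,e_1e_1^\top R_tP_{R_t}^{-1},\qquad M_t=I-\eta R_t^\top R_tP_{R_t}^{-1}.$$
The matrix $M_t$ is symmetric with spectrum in $[1-\eta,1]$, so $\|M_t\|\le1$. The update of $R$ has the same form.

Let $\bar L_t,\bar R_t$ be the factors with their first rows deleted. As $n\to\infty$, the first rows of $L_0,R_0$ tend to zero in probability. By the law of large numbers, $\bar L_0^\top\bar L_0$ and $\bar R_0^\top\bar R_0$ tend to $c_1^2I/9$ in probability. So, with probability tending to one, $\|E_0\|_F\le1+rc_1^2$ and $\sigma_r(\bar L_0),\sigma_r(\bar R_0)\ge c_1/4$.

On this event, $\|P_{L_t}^{-1}\|$ and $\|P_{R_t}^{-1}\|$ are bounded for $t\le T$ by a constant $\Lambda$ independent of $n$:

- For fixed $\alpha$, take $\Lambda=1/\alpha$.
- For $\eta<1$, the relation $\bar L_{t+1}=\bar L_tM_t$ gives $\sigma_r(L_t)\ge\sigma_r(\bar L_t)\ge(1-\eta)^tc_1/4$, and likewise for $R_t$. So $\Lambda=16c_1^{-2}(1-\eta)^{-2T}$ works for every $\alpha$.

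Each half step multiplies the larger of the two first-row norms by at most $1+2\Lambda$. Hence the first rows of $L_T,R_T$ tend to zero in probability, and the $(1,1)$ entry of $E_T$ tends to $-1$. ∎

## B Proof of Stage 1

### B.1 Proof of Lemma 1

Put $W=R_tP_{R_t}^{-1/2}$, so that $\|W\|\le1$, and let
$$\phi(Y)=f(L_t+YP_{R_t}^{-1/2},R_t)=\tfrac12\|\mathcal A(E_t+YW^\top)\|_2^2 .$$
By RIP, the Hessian $\mathcal H$ of this quadratic satisfies $0\preceq\mathcal H\preceq(1+\delta)I$. The first half step is the plain gradient step from $0$ to $-\eta\nabla\phi(0)$, and $\|\nabla\phi(0)\|_F=a_t$.

This step lowers $\phi$ by an amount in $[\gamma a_t^2,\eta a_t^2]$, and it moves $L$ by at most $\eta a_t/\sqrt\alpha$. It multiplies the gradient by $I-\eta\mathcal H$, whose norm is at most one, so $a_{t+1/2}\le a_t$. The same decrease and length bounds hold for the second half step, with $b_{t+1/2}$ in place of $a_t$. Combining the two half steps proves the lemma. ∎

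### B.2 Proof of Lemma 2

We use the gradient inequality of Łojasiewicz (1965) in its standard compact form:

*For a real polynomial $p$, a compact set $\mathcal K$ and $c\in\mathbb R$, there are $C,\tau>0$ and $\theta\in[\frac12,1)$ such that $|p-c|^\theta\le C\|\nabla p\|$ at every point of $\mathcal K$ where $|p-c|\le\tau$.*

Below, $C$ denotes constants independent of $t$. By Lemma 1, $f_t$ decreases to a limit $f_\infty$ and $g_t\to0$. By RIP, the products $X_{t+1/2}$ are bounded.

The factors are not yet known to be bounded, so we apply the inequality at a different factorization. For $z=(L,R)=z_{t+1/2}$, set
$$S=(P_L^{-1}+R^\top R)^{1/2},\qquad \hat z=(LS,\,RS^{-1}).$$
The point $\hat z$ has the same product $X$. It lies in a fixed compact set, because $LS^2L^\top=\Pi_L+XX^\top$ and $\|RS^{-1}\|\le1$. Moreover,
$$\|P_L^{1/2}S\|^2=1+\|X^\top X+\alpha RR^\top\|,\qquad \|P_R^{1/2}S^{-1}\|^2\le1+\alpha\|P_L\|,$$
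where the second bound follows from $P_R\preceq(1+\alpha\|P_L\|)S^2$.

Put $k_t=1+\|z_t\|_F$. Since $\nabla f(\hat z)=(GRS^{-1},G^\top LS)$, these bounds and Lemma 1 give
$$\|\nabla f(\hat z)\|_F\le C(1+\|z\|_F)\sqrt{a^2+b^2}\le Ck_tg_t .$$

Let $h_t=f_t-f_\infty$. If some $h_t=0$, then $g_t=0$ and the iteration has stopped at a critical point. Otherwise, note that $h_t\le(f_{t+1/2}-f_\infty)+\eta g_t^2$. For large $t$, the gradient inequality at $\hat z$ and $2\theta\ge1$ thus give $h_t^\theta\le Ck_tg_t$. By Lemma 1 and concavity,
$$\frac{g_t}{k_t}\le\frac{Cg_t^2}{h_t^\theta}\le C\,\frac{h_t-h_{t+1}}{h_t^\theta}\le C\big(h_t^{1-\theta}-h_{t+1}^{1-\theta}\big).$$

Hence $\sum g_t/k_t<\infty$. Since $k_{t+1}\le k_t(1+Cg_t/k_t)$, the sequence $k_t$ is bounded. Therefore $\sum g_t<\infty$, and $z_t$ converges. At the limit $a=b=0$, so the limit is critical. ∎

### B.3 Proof of Lemma 3

Suppose that $GR=0$, $G^\top L=0$, $E\ne0$, and the Hessian is positive semidefinite. Then $G\ne0$, because $\langle G,E\rangle=\|\mathcal A(E)\|_2^2>0$. Choose unit vectors $u,v$ with $Gv=-\|G\|u$, and note that $L^\top u=0$.

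For $p,q\in\mathbb R^r$, the second derivative of $f$ along $(up^\top,vq^\top)$ equals
$$\|\mathcal A(u(Rp)^\top+(Lq)v^\top)\|_2^2-2\|G\|\,p^\top q .$$
The two rank-one matrices are orthogonal, so RIP gives
$$2\|G\|\,p^\top q\le(1+\delta)\big(\|Rp\|_2^2+\|Lq\|_2^2\big).\tag{3}$$

If $Lq=0$ with $q\neq0$, then $p=sq$ violates (3) for small $s>0$. So $L$, and likewise $R$, has full column rank. Now choose $p,q$ so that $Lq$ and $Rp$ are left and right unit singular vectors of $X$ for $\sigma_r(X)$. Then $R^\top Rp=\sigma_r(X)q$, so $p^\top q=1/\sigma_r(X)$, and (3) gives
$$\|G\|\le(1+\delta)\sigma_r(X).$$
Since also $X^\top G=0$ and $GX^\top=0$, the matrix $X$ is a truncated singular value decomposition of $X-G/(1+\delta)$. By Eckart–Young, it is a nearest matrix of rank at most $r$ in Frobenius norm.

Let $\Pi$ be the orthogonal projector onto the column space of $X$, so that $\Pi G=0$. For $s\in\mathbb R$, compare $X$ with
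$$\big(\Pi+s(I-\Pi)\big)X_\star=X-\Pi E-s(I-\Pi)E,$$
which has rank at most $r$. Expanding the two squared distances yields
$$2s\langle G,E\rangle\le(1+\delta)\big(\|\Pi E\|_F^2+s^2\|(I-\Pi)E\|_F^2\big).$$
As this holds for every $s$,
$$(1-\delta)\|E\|_F^2\le\langle G,E\rangle\le(1+\delta)\,\|\Pi E\|_F\,\|(I-\Pi)E\|_F.\tag{4}$$
In particular $\Pi E\ne0$, so $\|(I-\Pi)E\|_F<\|E\|_F$.

All linear combinations of $E$ and $\Pi E$ have rank at most $2r$. Polarizing RIP on their span gives
$$\|\Pi E\|_F^2=\langle E-G,\Pi E\rangle\le\delta\|E\|_F\|\Pi E\|_F .$$
So (4) forces $1-\delta<\delta(1+\delta)$, that is, $\delta>\sqrt2-1$. This contradicts Assumption 2. ∎

### B.4 Proof of Lemma 4

Let $\Phi$ be the smooth map $z_t\mapsto z_{t+1}$. Fix a strict saddle $z$ with Hessian $H$, and put $J=D\Phi(z)$ and $\psi(w)=\frac12\langle w,Hw\rangle$.

*The saddle is unstable.* We use the classical energy argument for Gauss–Seidel iterations. Since $\nabla f(z)=0$, the map $J$ performs the two half steps on $\psi$, with the preconditioners frozen at $z$. The computation in Lemma 1 therefore gives
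$$\psi(w)-\psi(Jw)\ge\gamma\alpha\eta^{-2}\|Jw-w\|_F^2 .$$
If $Jw=w$, neither half step moves, so $Hw=0$. Thus $\psi(w)$ depends only on $w$ modulo $\ker(J-I)$, and $|\psi(w)|\le C\|Jw-w\|_F^2$. It follows that $\psi(Jw)\le\psi(w)-c|\psi(w)|$ for some $c>0$. Starting from $\psi(w)<0$, the values $|\psi(J^tw)|$ grow exponentially. So $J$ has an eigenvalue of modulus greater than one.

*Almost no orbit stays near it.* Split the space into $J$-invariant subspaces $V_+\ne\{0\}$ and $V_-$, for the eigenvalues of modulus $>1$ and $\le1$. Choose $1<\beta_-<\beta_+$ and norms on these subspaces with $|Jw_+|\ge\beta_+|w_+|$ and $|Jw_-|\le\beta_-|w_-|$. Put $|w|=\max\{|w_+|,|w_-|\}$. Let $B$ be a closed ball about $z$ on which $\Phi-J$ is $\frac12(\beta_+-\beta_-)$-Lipschitz.

If two points of $B$ differ by $w$ with $|w_+|\ge|w_-|$, their images differ by $w'$ with
$$|w'_+|\ge\tfrac12(\beta_++\beta_-)|w_+|\ge|w'_-| .$$
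Iterating, two points that differ by a nonzero vector of $V_+$ cannot both stay in $B$ forever. So the closed set $N_B=\bigcap_{t\ge0}\Phi^{-t}(B)$ meets each translate of $V_+$ at most once, and it is null by Fubini's theorem.

*Passing to all saddles.* The interiors of countably many such balls cover the strict saddles. Every orbit converging to a strict saddle then starts in the countable union $\bigcup_{B,t}\Phi^{-t}(N_B)$.

The Jacobian determinant of each half step is a rational function, and it equals $1$ where the factor held fixed is zero. So each half step is a local diffeomorphism outside a null set, and preimages of null sets are null. The union is therefore null. ∎

## C Proof of Stage 2

We prove Lemma 5, and may assume $E\neq0$. Put $Q_L=I-\Pi_L$ and $Q_R=I-\Pi_R$, and write
$$E=E\Pi_R+\Pi_LEQ_R+N,\qquad N=Q_LEQ_R.\tag{5}$$

The singular values of $Q_LL$ have the form $\alpha s/(s^2+\alpha)\le\sqrt\alpha/2$, and the same holds for $Q_RR$. Hence $Q_LX$ and $XQ_R$ have Frobenius norm at most $0.1\|E\|_F$. So $Q_LX_\star$ and $X_\star Q_R$ have Frobenius norm at most $1.1\|E\|_F$. Since $X_\star=X_\star X_\star^\dagger X_\star$,
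$$N=Q_LXQ_R-(Q_LX_\star)X_\star^\dagger(X_\star Q_R),\qquad \|N\|_F\le0.1\|E\|_F+\frac{1.21}{\sigma}\|E\|_F^2\le\tfrac14\|E\|_F .$$
As $N$ has rank at most $2r$, RIP gives $\|\mathcal A(N)\|_2\le\frac\chi4\|\mathcal A(E)\|_2\le0.4\|\mathcal A(E)\|_2$.

Take the inner product of (5) with $G$. By Cauchy–Schwarz and $\|E\Pi_R^{1/2}\|_F^2+\|EQ_R^{1/2}\|_F^2=\|E\|_F^2$,
$$\begin{aligned}\|\mathcal A(E)\|_2^2&\le a\|E\Pi_R^{1/2}\|_F+b\|EQ_R^{1/2}\|_F+\|\mathcal A(E)\|_2\|\mathcal A(N)\|_2\\&\le\sqrt{a^2+b^2}\,\|E\|_F+0.4\|\mathcal A(E)\|_2^2 .\end{aligned}$$
Therefore $a^2+b^2\ge0.36(1-\delta)\|\mathcal A(E)\|_2^2\ge\frac23(1-\delta)f$. ∎

## D Proof of the main theorem

**Part 1.** The initial point has a density. By Lemmas 2 and 4, $z_t$ almost surely converges to a critical point that is not a strict saddle. By Lemma 3, its product is $X_\star$.

**Part 2.** The loss never increases, so RIP gives $\|E_{s'}\|_F\le\chi\|E_s\|_F$ for all integer or half-integer times $s\le s'$. For $t_0\le t<T$, it follows that
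$$5\sqrt\alpha\,K_T\le\epsilon/1.6\le\|E_{t+1/2}\|_F\le\sigma/10 .$$
Thus Lemma 5 applies at $z_{t+1/2}$, and Lemma 1 yields
$$f_t-f_{t+1}\ge\gamma\big(a_{t+1/2}^2+b_{t+1/2}^2\big)\ge\tfrac23\gamma(1-\delta)f_{t+1/2}\ge\tfrac83\eta_cf_{t+1}.$$
Since $\eta_c\le\frac18$, we have $(1-2\eta_c)(1+\frac83\eta_c)=1+\frac23\eta_c(1-8\eta_c)\ge1$. Hence
$$f_{t+1}\le(1-2\eta_c)f_t\le(1-\eta_c)^2f_t .$$
Iterating and applying RIP at times $t_0$ and $T$ gives the second inequality of (2).

**Part 3.** Take $\alpha=0$ and read all inverses as pseudo-inverses. The descent and midpoint bounds of Lemma 1 hold with the same proof. So does Lemma 5, now with $Q_LL=0$, $Q_RR=0$ and no lower bound on $\|E\|_F$. The proof of part 2 then applies to every $t\ge t_0$. ∎
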